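\documentclass[3p,twocolumn]{elsarticle}
\usepackage[colorlinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\begin{document}
\begin{frontmatter}
\title{A Short Lower Bound Proof for BDDs representing a Shifted Addition,\\ with a Corrected Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Binary Decision Diagrams (BDDs) handle integer addition well, but they grow exponentially once one operand is shifted by a variable amount.
For the top bit of this Shifted Addition of $n$-bit operands, Kleinekath\"ofer, Mahzoon and Drechsler state that every balanced partition has a fooling set of size $2^{n/4}$.
We prove the exponential growth in two short steps, without any analysis of carries.
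This gives $2^{n/6}$, and a refined count gives $2^{n/5}$, for every balanced partition and hence for every variable ordering.
We do not obtain the exponent $n/4$, because it is false.
With a shift operand of $\lfloor\log_2 n\rfloor+1$ bits, there are infinitely many $n$ for which some balanced partition has no fooling set larger than $8n^2\,2^{5n/21}$, and for all large $n$ there is a BDD with at most $2^{0.2495n}$ nodes.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Whether a circuit can be verified with Binary Decision Diagrams (BDDs)~\cite{B86} depends on the existence of a variable ordering that keeps the diagrams small.
Lower bounds tell us when the search for such an ordering is futile.
The classical example is the middle bit of a multiplication, for which Bryant~\cite{B91} proved the bound $2^{n/8}$ with fooling sets.
Woelfel~\cite{W05} later raised the exponent to $n/2$.
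For a restricted multiplication, Qin~\cite{Q26} recently gave upper and lower bounds in terms of a common combinatorial quantity.

Large BDDs also occur in floating point adders~\cite{CB98}, which shift one significand before adding it to the other.
To explain this, Kleinekath\"ofer, Mahzoon and Drechsler~\cite{KMD} applied Bryant's method to the Shifted Addition.
Their main result is that its BDDs have exponential size.
They derive it from the statement that every balanced partition has a fooling set of size $2^{n/4}$ \cite[Lemma~2]{KMD}.\footnote{All references to \cite{KMD} concern the arXiv version of September 2022. We have not compared it with the later journal version.}

In this paper we give a simpler proof of the exponential lower bound, for the same output bit and the same partitions.
It consists of Lemmas~\ref{lem:fool} and~\ref{lem:six}, each of which takes a few lines.
They yield the exponent $n/6$, and an optional refinement yields $n/5$.

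This is less than the stated $n/4$, and a loss is unavoidable.
One counting step in~\cite{KMD} is incorrect, and Section~\ref{sec:counter} shows that the bound $2^{n/4}$ itself fails, both for fooling sets and for BDD size.
The lower bound proof does not depend on that section.

\section{Preliminaries}
\subsection{Shifted Addition}
Let $A=\sum_{i=0}^{n-1}a_i2^i$ and $B=\sum_{i=0}^{n-1}b_i2^i$, and let $D$ be a number with $m>\log_2 n$ bits.
The Shifted Addition is
\begin{equation}\label{eq:sadd}
 sAdd=A+\lfloor B/2^D\rfloor .
\end{equation}
Throughout, $f=sAdd^n_{n-1}$ is its bit of weight $2^{n-1}$.
Thus $f=0$ exactly if the sum is congruent modulo $2^n$ to one of $0,\dots,2^{n-1}-1$.
We call the $a_i$ and $b_i$ the \emph{operand bits}.

\subsection{Binary Decision Diagrams}
All BDDs are reduced and ordered~\cite{B86}, and their size includes the terminals.
The nodes of such a BDD correspond one to one to the distinct subfunctions obtained by fixing an initial segment of the variable ordering.

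\subsection{Fooling sets}
For a partition $(L,R)$ of the variables, we write an input as $l\cdot r$, where $l$ assigns $L$ and $r$ assigns $R$.

\begin{definition}
The partition is \emph{balanced} if $L$ contains exactly $n$ of the $2n$ operand bits.
The bits of $D$ may lie on either side.
\end{definition}

\begin{definition}\label{def:fool}
A \emph{fooling set} is a set of inputs in which any two distinct members $l\cdot r$ and $l'\cdot r'$ satisfy
\[
 f(l'\cdot r)\ne f(l\cdot r)\quad\text{or}\quad f(l\cdot r')\ne f(l'\cdot r').
\]
\end{definition}

This is the condition that the proof in~\cite{KMD} works with; see also Remark~\ref{rem:def}.

\begin{lemma}[Bryant~\cite{B91}]\label{lem:bdd}
If every balanced partition has a fooling set with at least $F$ members, then every BDD for $f$ has at least $F$ nodes.
\end{lemma}
\begin{proof}
Cut the ordering after its $n$-th operand bit.
The left parts of a fooling set for this partition give distinct subfunctions, and hence distinct nodes.
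\end{proof}

For $D=p$, the bits $a_i$ and $b_{i+p}$ enter the sum with the same weight $2^i$.
As in~\cite{B91,KMD}, we count how many of these pairs the partition separates.

\begin{definition}
A pair $(a_i,b_j)$ is \emph{split} if its bits lie on different sides.
Let $s_p$ be the number of split pairs $(a_i,b_{i+p})$ with $0\le i<n-p$, and let $s=\max_{p\ge0} s_p$.
Note that $s_p=0$ for $p\ge n$.
\end{definition}

\section{Complexity of the Shifted Addition}
We keep the plan of~\cite{B91,KMD}: choose a shift with many split pairs and give these pairs complementary values.
The proof differs from the one in~\cite{KMD} in two places.
\begin{itemize}
\item The fooling set is the same, but we verify it by looking at the sum as a number, much as in the textbook argument for integer comparison~\cite{KN}.
This replaces the carry formula, the table of bit locations and the case distinction.
\item To find the shift, we count only pairs of positions that give a split pair in either order.
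It then does not matter that $B$ moves in one direction only.
What remains is the averaging argument known from the minimum overlap problem of Erd\H{o}s~\cite{E55}.
\end{itemize}

\begin{theorem}\label{thm:main}
For every $n\ge1$ and every balanced partition, $f$ has a fooling set of size at least $2^{n/5}$.
Hence every BDD for $f$ has at least $2^{n/5}$ nodes.
\end{theorem}

\subsection{The exponential bound}

\begin{lemma}\label{lem:fool}
For every partition and every $0\le p<n$, there is a fooling set of size $2^{s_p}$.
\end{lemma}
\begin{proof}
Set $D=p$.
Choose the $s_p$ bits of $B$ in split pairs $(a_i,b_{i+p})$ freely, and set its other bits to $0$.
Let $A$ be the bitwise complement of $\lfloor B/2^p\rfloor$.
All these inputs have sum $2^n-1$, so $f=1$.

Take two of them, $l\cdot r$ and $l'\cdot r'$.
They differ only in split pairs, and $L$ holds one bit of each such pair.
Replacing $l$ by $l'$ therefore changes the sum by a number $\delta$ which is a nonempty signed sum of distinct powers $2^i$ with $i<n$.
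In particular, $\delta\not\equiv0\pmod{2^n}$.

Modulo $2^n$, the inputs $l'\cdot r$ and $l\cdot r'$ have sums $\delta-1$ and $-\delta-1$.
One of $\pm\delta$ is congruent to a number in $\{1,\dots,2^{n-1}\}$, so one of these two inputs has $f=0$.
\end{proof}

\begin{example}
Let $n=3$, $p=1$ and $L=\{a_0,a_1,b_0\}$.
The fooling set consists of the additions $7+0$, $6+1$, $5+2$ and $4+3$.
Mixing the second and the fourth gives $6+3=1001_2$, whose bit of weight $4$ is $0$.
\end{example}

\begin{lemma}\label{lem:six}
Every balanced partition has $s>n/6$.
\end{lemma}
\begin{proof}
Give position $i$ the type $LL$, $LR$, $RL$ or $RR$ according to the sides of $a_i$ and $b_i$.
Exactly $s_0$ positions have a mixed type.
By balance, the types $LL$ and $RR$ then occur $k=(n-s_0)/2$ times each.

Say that two positions $i<j$ \emph{cross} if $(a_i,b_j)$ is split.
An $LL$ position and an $RR$ position always cross, whichever comes first.
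Hence
\[
 \frac{(n-s)^2}{4}\le k^2\le\sum_{p=1}^{n-1}s_p\le ns .
\]
For $s\le n/6$ this would give $\frac{25}{144}\le\frac{24}{144}$.
\end{proof}

By Lemmas~\ref{lem:bdd}--\ref{lem:six}, every BDD for $f$ has more than $2^{n/6}$ nodes.
The proof of exponential size is complete at this point.

\subsection{Improving the constant}
Theorem~\ref{thm:main} follows in the same way once the mixed positions are included in the count.

\begin{lemma}\label{lem:five}
Every balanced partition has $s\ge n/5$.
\end{lemma}
\begin{proof}
Suppose $s<n/5$, so that $k>s_0$.
Let there be $u$ positions of type $LR$ and $v$ of type $RL$, where $u+v=s_0$.
Any two positions of the same mixed type cross.

Next, take an $LR$ position $i$ and an $RL$ position~$j$.
If $i<j$, every $RR$ position lies above $i$ or below $j$, and accordingly crosses $i$ or $j$.
If $j<i$, every $LL$ position lies above $j$ or below $i$, with the same effect.
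Forming $\min(u,v)$ disjoint pairs $\{i,j\}$ thus gives $k\min(u,v)\ge uv$ further crossings.

Since $\binom u2+\binom v2+uv=\binom{s_0}2$ and $s_p\le\min(s,n-p)$, we obtain
\begin{align*}
 \frac{(n-s_0)^2}{4}+\binom{s_0}{2}
 &\le\sum_{p=1}^{n-1}s_p\\
 &\le s(n-s)+\binom s2 .
\end{align*}
The left side decreases in $s_0$ on $[0,n/3]$, so we may replace $s_0$ by $s$.
This leaves $(n-s)/4\le s$, contradicting $s<n/5$.
\end{proof}

\section{Counterexamples to the exponent $n/4$}\label{sec:counter}
In this section $D$ has $m=\lfloor\log_2n\rfloor+1$ bits, the smallest width allowed in~\cite{KMD}.
It therefore takes at most $2n$ values.
We first show that Lemma~\ref{lem:fool} is optimal for every partition, up to a polynomial factor.
Qin~\cite{Q26} gives an upper bound of the same kind for restricted multiplication.

\begin{lemma}\label{lem:upper}
Fix a partition and a value $D=p$.
The assignments to the operand bits in $L$ give at most $4n\,2^{s_p}$ distinct subfunctions of $f$.
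Consequently, every fooling set has at most $8n^2\,2^s$ members.
\end{lemma}
\begin{proof}
Let $c_i=b_{i+p}$, with $c_i=0$ if $i+p\ge n$.
Then $f=a_{n-1}\oplus c_{n-1}\oplus\gamma$.
Here the carry $\gamma$ equals $a_i$ for the largest $i<n-1$ with $a_i=c_i$, and it is $0$ if there is no such $i$.

Call $i$ \emph{internal} if all variables among $a_i,c_i$ lie in~$L$.
From an assignment, record
\begin{enumerate}
\item its bits in the $s_p$ split pairs;
\item the largest internal $i<n-1$ with $a_i=c_i$ together with $a_i$, or the fact that there is none;
\item $a_{n-1}\oplus c_{n-1}$, if $n-1$ is internal.
\end{enumerate}
There are at most $2^{s_p}\cdot2n\cdot2$ records.
A record and the operand bits in $R$ determine $a_i$ and $c_i$ for all non-internal $i$, and by the last two items they determine $f$.
This proves the first claim.
Members of a fooling set with the same value of $D$ give distinct subfunctions, which proves the second.
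\end{proof}

\subsection{A partition with small fooling sets}
The proof in~\cite{KMD} asserts that more than half of all split pairs $(a_i,b_j)$ satisfy $j\ge i$, and concludes that $s\ge n/4$.
Both assertions can fail.

\begin{example}\label{ex:21}
Let $n=21$ and assign the sides as follows, with indices $0,\dots,20$ from left to right:
\begin{center}
\begin{tabular}{ll}
$a$: & \texttt{LLLLLRR LLLRRRR RRRRRRR}\\
$b$: & \texttt{LLLLLLR LLLLLLL RRRRRRR}
\end{tabular}
\end{center}
The partition is balanced, as $L$ has $8+13$ operand bits.
Table~\ref{tab:split} lists all $s_p$.
Only $86$ of the $8^2+13^2=233$ split pairs have $j\ge i$, and $s=5<21/4$.
\end{example}

\begin{table}[ht]
\centering
\caption{Split pairs in Example~\ref{ex:21}\label{tab:split}}
\small\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{|c|ccccccccccc|}
\hline
$p$&0&1&2&3&4&5&6&7&8&9&10\\
$s_p$&5&4&5&4&3&4&5&5&4&3&4\\
\hline
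$p$&11&12&13&14&15&16&17&18&19&20&\\
$s_p$&5&5&5&5&5&5&4&3&2&1&\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:partition}
Let $n=21t$ for an integer $t\ge1$, and let $m=\lfloor\log_2n\rfloor+1$.
There is a balanced partition for which every fooling set has at most $8n^2\,2^{5n/21}$ members.
For $t\ge104$ this is less than $2^{n/4}$.
\end{theorem}
\begin{proof}
Repeat every letter of Example~\ref{ex:21} $t$ times.
For a shift $p$ and $0\le c<t$, the pairs $(a_i,b_{i+p})$ with $i\equiv c\pmod t$ form a copy of the example with shift $\lfloor(c+p)/t\rfloor$.
At most five of them are split.
Thus $s\le5t$, and Lemma~\ref{lem:upper} gives the bound.
Finally, $8n^2=3528t^2<2^{t/4}$ for $t\ge104$.
\end{proof}

\subsection{An ordering with a small BDD}
Theorem~\ref{thm:partition} refutes Lemma~2 of~\cite{KMD}.
The bound $2^{n/4}$ on BDD size could still hold for another reason, since an ordering has many cuts.
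We now exclude this as well.
The construction describes partitions by densities on blocks, an idea due to Swinnerton-Dyer for the minimum overlap problem (see~\cite{H16}).

\begin{theorem}\label{thm:order}
For all sufficiently large $n$ and $m=\lfloor\log_2n\rfloor+1$, the function $f$ has a BDD with at most $2^{0.2495n}$ nodes.
\end{theorem}
\begin{proof}
Let $t=\lceil57n/457\rceil$, so that $n\le(8+\frac1{57})t$.
We will order the operand bits such that every initial segment $L$ has $s\le2t+o(n)$.
With $D$ placed on top, Lemma~\ref{lem:upper} then bounds the size by $O(n^3)\,2^{2t+o(n)}$.
This suffices, because $114/457<0.2495$.

\emph{Random partitions.}
Write $b'_j=b_{n-1-j}$.
The shift $p$ pairs $a_i$ with $b'_j$ if $i+j=n-p-1$.
Say that index $i$ lies in block $\lfloor i/t\rfloor\in\{0,\dots,8\}$.
Given $x,y\in[-1,1]^9$, put each $a_i$ of block $h$ into $L$ with probability $(1+x_h)/2$, and each $b'_j$ of block $h$ with probability $(1-y_h)/2$, all independently.
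A pair from blocks $h,h'$ is split with probability $(1+x_hy_{h'})/2$.
Set $e_{-1}=0$ and
\[
 e_q=\sum_{h=0}^q\frac{1+x_hy_{q-h}}2\qquad(0\le q\le8).
\]
For $0\le p<n$, write $n-p=(q+\alpha)t$ with an integer $q$ and $0\le\alpha<1$.
The two block numbers of a pair add up to $q$ if $(i\bmod t)<\alpha t$, and to $q-1$ otherwise.
Therefore
\[
 \mathbb E[s_p]=t\,\bigl(\alpha e_q+(1-\alpha)e_{q-1}\bigr).
\]
This is at most $2t$ for all $p$, provided that
\begin{equation}\label{eq:good}
 e_0,\dots,e_6\le2\quad\text{and}\quad e_7\le\tfrac{15}8 .
\end{equation}
For $q\le7$ this is immediate.
For $q=8$ it follows from $\alpha\le\frac1{57}$ and $e_8\le9$.

\emph{A monotone path.}
We now raise all $x_h$ from $-1$ to $1$ and lower all $y_h$ from $1$ to $-1$, keeping~\eqref{eq:good} true.
The entries $x_8,y_8$ do not occur in~\eqref{eq:good}, so we move them linearly and omit them below.

In the first stage, $w$ runs from $-1$ to $1$ in
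\begin{align*}
 x&=(w,w,-1,-1,-1,-1,-1,-1),\\
 y&=(1,1,1,1,1,1,-w,-w).
\end{align*}
For $q\le7$, only the terms $h=0,1$ of $e_q$ can be nonzero, and $e_7=1-w^2$.
So~\eqref{eq:good} holds.

In the second stage, $y_4=y_5$ falls from $1$ to $-\frac12$.
Each $e_q$ with $q\le 7$ changes linearly, so it is enough to check the endpoints.
These belong to the first and third stages.

In the third stage, we take
\begin{align*}
 x&=\bigl(1,1,\sigma,\tau,\tfrac{\tau-3}4,\tfrac{\sigma-3}4,-1,-1\bigr),\\
 y&=\bigl(1,1,-\sigma,-\tau,\tfrac{-\tau-3}4,\tfrac{-\sigma-3}4,-1,-1\bigr),
\end{align*}
where $(\sigma,\tau)$ moves along the line segments
\[
 (-1,-1)\to(0,-1)\to(1,0)\to(1,1).
\]
Expanding gives $e_0=1$, $e_1=e_2=e_3=2$ and
\begin{align*}
 2e_4&=\tfrac72-\sigma^2, & 2e_6&=\tfrac72-\tau^2-\tfrac{\sigma\tau}2,\\
 2e_5&=3-2\sigma\tau, & 2e_7&=4-\tfrac{\sigma^2+\tau^2}2 .
\end{align*}
On these segments $\sigma\tau\ge-\frac14$ and $\sigma^2+\tau^2\ge\frac12$, so~\eqref{eq:good} holds.

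The third stage ends in its own initial state with $x$ and $y$ exchanged.
Since $e_q$ is symmetric in $x$ and $y$, we finish by running the first two stages backwards with the roles of $x$ and $y$ exchanged.

\emph{The ordering.}
Parametrize this path piecewise linearly by a time in $[0,1]$, independently of $n$.
For each operand bit, the probability of lying in $L$ is then a distribution function with bounded slope.
Draw an arrival time for each bit independently from its distribution, and order the bits by arrival.

At each time $0,\frac1n,\dots,1$, let $L$ consist of the bits that have arrived.
Every $s_p$ is then a sum of independent indicators with mean at most $2t$.
The number of arrivals between two consecutive such times is a sum of independent indicators with mean $O(1)$.
By Hoeffding's inequality~\cite{H63}, a sum of at most $2n$ independent indicators exceeds its mean by $n^{2/3}$ or more with probability at most $\exp(-n^{1/3})$.
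There are only $O(n^2)$ sums, so for large $n$ some ordering avoids all these events.
A single arrival changes $s_p$ by at most one.
Hence every initial segment of this ordering has $s\le2t+O(n^{2/3})$.
\end{proof}

\begin{remark}\label{rem:def}
The wording of Definition~2 in~\cite{KMD} can be read as requiring both inequalities of our Definition~\ref{def:fool}.
Under that reading, a fooling set has at most three members for each value of $D$, so no exponential bound is possible.
To see this, view the contributions of their left parts to the sum as points on the cycle $\mathbb Z/2^n\mathbb Z$.
Each point must lie in an arc of $2^{n-1}$ consecutive residues that contains no other point.
The two gaps next to each point then add up to more than $2^{n-1}$, which is impossible with four or more points.
\end{remark}

\section{Conclusion}
The exponential size of BDDs for the Shifted Addition follows from one computation modulo $2^n$ and one count of pairs of positions.
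The resulting bound $2^{n/6}$ improves to $2^{n/5}$, whereas the previously stated bound $2^{n/4}$ does not hold.

We leave the exact constants open.
For a shift operand of minimal width, the best constant in the exponent lies between $1/5$ and $5/21$ for fooling sets over all balanced partitions, and between $1/5$ and $0.2495$ for BDD size.
By Lemmas~\ref{lem:fool} and~\ref{lem:upper}, both are purely questions about the number of split pairs.

\end{document}
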